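# Lower bounds for symbolwise MAP estimation over single and multiple deletion channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srinivasavaradhan, Du, Diggavi and Fragouli computed the symbolwise posteriors of an $n$-bit input to the deletion channel in $O(n^2)$ operations from one trace with independent priors, and in $O(2^tn^{t+2})$ operations from $t$ traces with uniform priors. We ask how far these bounds can be lowered. Assuming the randomized Strong Exponential Time Hypothesis, we prove two results for fixed $t$ and worst-case binary traces.

1. With uniform priors and $t\ge2$, no $O(n^{t-\varepsilon})$-time algorithm finds the MAP value of a given bit, even when that bit is almost certain. Nor can such an algorithm beat random guessing in Hamming error rate by a constant, even when the symbolwise MAP estimate is nearly error-free. The exponent $t$ is optimal on the class of inputs we use, and within one of optimal in general.
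2. With independent, possibly very biased priors and $t\ge1$, no $O(n^{t+1-\varepsilon})$-time algorithm approximates all the posteriors within $1/3$. This matches the forward–backward algorithm for every $t$.

The first proof also gives a tight conditional lower bound for the shortest common supersequence of $t$ binary sequences.

**Index Terms:** Deletion channels, trace reconstruction, symbolwise MAP, fine-grained complexity, shortest common supersequence.

## I. Introduction

A few traces of a sequence rarely determine it, so a decoder must make the best guess it can. For Hamming error, the best guess is the symbolwise maximum a posteriori (MAP) estimate. Srinivasavaradhan, Du, Diggavi and Fragouli [1] showed that this estimate can be computed in polynomial time for any fixed number $t$ of traces. Their algorithm takes $O(2^tn^{t+2})$ operations, and their experiments run it only for $t\le3$.

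A forward–backward pass on a joint trellis [2], [3] lowers the exponent to $t+1$. Faster decoders exchange beliefs between single-trace computations [1], [2], [4]. In this work we show that, under a standard complexity hypothesis, every decoder with exponent below $t$ must fail badly on some traces.

**Problem formulation.** The input $X\in\{0,1\}^n$ has known length and independent symbols $X_i\sim\mathrm{Ber}(p_i)$. Each of $t$ independent channels deletes each symbol independently with probability $\delta\in(0,1)$. We observe traces $y=(y^1,\dots,y^t)$ of positive probability. We consider the time needed to approximate $\Pr(X_i=1\mid y)$ in two settings.

1. **Uniform priors:** all $p_i=1/2$, as in [1, Theorem 2].
2. **Arbitrary priors:** the $p_i$ are part of the input. The case $t=1$ is that of [1, Theorem 1].

Three conventions apply throughout.

- The *surplus* $s$ is $n$ minus the length of a shortest common supersequence of the traces.
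- The *conditional error rate* of an estimate $\hat x$ is $\frac1n\sum_i\Pr(X_i\ne\hat x_i\mid y)$. The symbolwise MAP estimate minimizes it.
- Algorithms run on a RAM with $O(\log n)$-bit words. They may be randomized, and must succeed with probability at least $2/3$ on every admissible input.

**Contributions.** SETH denotes the randomized Strong Exponential Time Hypothesis, recalled in Section II.

- Section III treats uniform priors.

  **Theorem 1.** *Assume SETH, and fix $t\ge2$ and $\varepsilon\in(0,1/4)$. With uniform priors, no $O(n^{t-\varepsilon})$-time algorithm solves either of the following problems, even on traces of surplus at most $1$.*

  *(a) Given an index $i$ for which $\Pr(X_i=1\mid y)$ is at most $2^{-\sqrt n}$ or at least $1-2^{-\sqrt n}$, decide which holds.*

  *(b) Given that the symbolwise MAP estimate has conditional error rate at most $\varepsilon$, output an estimate with conditional error rate at most $1/2-\varepsilon$.*

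- Section IV shows that arbitrary priors raise the lower bound by a factor of $n$.

  **Theorem 2.** *Assume SETH, and fix $t\ge1$ and $\varepsilon\in(0,1)$. With arbitrary priors, no $O(n^{t+1-\varepsilon})$-time algorithm outputs the symbolwise MAP estimate, or all $n$ posteriors within additive error $1/3$. This holds even if each $p_i\in[0,1]$ is a rational number with at most $(\log n)^C$ bits, where $C$ depends on $t$ and $\varepsilon$.*

- For comparison, we record the trellis upper bound together with a simple pruning step.

  **Proposition 1.** *For fixed $t$ and arbitrary priors, all posteriors can be computed in $O((s+1)n^t)$ arithmetic operations. For priors with $\mathrm{polylog}(n)$ bits, they can be approximated within $1/n$ in time $(s+1)n^t\,\mathrm{polylog}(n)$.*

Since $s\le n$, the exponent in Theorem 2 is optimal. In particular, under SETH the quadratic single-trace algorithm of [1] admits no polynomial speedup. The exponent in Theorem 1 is optimal for bounded surplus. For uniform priors and unrestricted surplus, a factor of $n$ remains between the bounds. Both theorems concern worst-case traces, and neither makes a claim about typical channel outputs.

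**Tools and techniques.** We start from the split-and-list method of Williams [7]. Protecting binary gadgets by long runs follows Bringmann and Künnemann [8]. Alternating data gadgets with gadgets that accept everything follows the episode matching reduction of Bille et al. [10]. Davies et al. [11] used a shift by one position to force a large Hamming error.

Two further difficulties arise here. First, many traces must choose their offsets independently, although there are only two letters with which to pad them. Second, a posterior sums over exponentially many alignments, and their number can outweigh the one alignment that represents a solution. For Theorem 1 we convert one saved symbol into an exponential gain in likelihood. For Theorem 2 we make all relevant offsets equally likely up to a constant factor.

**More related work.** The binary shortest common supersequence problem is NP-complete [12], and over a fixed alphabet the problem is W[1]-hard in the number of sequences [13]. For two binary sequences, a quadratic SETH bound follows from the bound for longest common subsequence in [8]. For $t$ sequences, bounds of $n^{t-o(1)}$ were proved for longest common subsequence [9] and median edit distance [14], using alphabets that grow with $t$. Backurs and Tzamos [15] give conditional lower bounds for the Viterbi problem in general hidden Markov models. All of these concern an optimal alignment or path rather than posteriors. The number of traces needed for exact reconstruction is a separate question; see [16] for recent progress.

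**Paper organization.** Section II sets up the reductions. Sections III and IV prove Theorems 1 and 2, and Section V concludes. The Appendix contains the proofs of Proposition 1 and of the lemmas in Sections III and IV.

## II. Notation and Tools

**Basic notation.** We write $[i:j]=\{i,\dots,j\}$ and $[j]=[1:j]$. Logarithms are to base $2$. An *embedding* of $y$ in $x$ is an increasing choice of positions of $x$ that spells $y$. As in [1], $\binom xy$ is the number of embeddings. Bayes' rule gives

$$\Pr(X=x\mid y)\ \propto\ \Pr(X=x)\prod_{j=1}^t\binom{x}{y^j},\tag{1}$$

so the posterior does not depend on $\delta$.

**The hypothesis.** Let $s_k$ be the infimum of the numbers $\gamma$ for which $k$-SAT on $\nu$ variables has a randomized $O(2^{\gamma\nu})$-time algorithm. SETH [5] states that $s_k\to1$ as $k\to\infty$. Calabro, Impagliazzo, Kabanets and Paturi [6] proved that this limit is unchanged if the formula is promised to have at most one satisfying assignment.

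We therefore fix $k$ and consider a $k$-CNF $\varphi$ with $\nu$ variables, $m\ge1$ distinct clauses and $\chi\in\{0,1\}$ satisfying assignments. To refute SETH it suffices to find $\chi$ in time $2^{(1-\gamma)\nu}\mathrm{poly}(\nu)$, with $\gamma>0$ independent of $k$. We always take $\nu$ sufficiently large.

**From formulas to sets.** Split the variables into $r$ equal groups. If necessary, first add fewer than $r$ variables and fix them by unit clauses. Number the $N=2^{\nu/r}$ assignments of each group by $[N]$, and read these numbers modulo $N$.

**Lemma 1.** *In time $N\,\mathrm{poly}(\nu)$ one can construct integers $0\le\sigma\le d\le2^km$ and sets $\mathcal S_j(a)\subseteq[d]$, for $j\in[r]$ and $a\in[N]$, such that*

$$|\mathcal S_1(a_1)\cup\dots\cup\mathcal S_r(a_r)|\ge\sigma,$$

*with equality exactly when $(a_1,\dots,a_r)$ satisfies $\varphi$.*

*Proof.* Take one element for each pair consisting of a clause and an assignment to its variables that satisfies it. Let $d$ be the number of elements. Put an element in $\mathcal S_j(a)$ if it disagrees with assignment $a$ of group $j$. The union then omits one element for each satisfied clause, and nothing else. Set $\sigma=d-m$. ∎

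| Symbol | Meaning |
|---|---|
| $s$ | Surplus of the traces |
| $\chi$ | Number of satisfying assignments, $0$ or $1$ |
| $N$ | Number of assignments to one group |
| $\mathcal S_j(a),\ d,\ \sigma$ | Sets, universe size and threshold of Lemma 1 |
| $\mu$ | $d+\nu$, which is polynomial in $\nu$ |

Other parameters are local to the section in which they are defined.

## III. Symbolwise MAP with uniform priors

Apply Lemma 1 with $r=t$. We call $y^t$ the *host* and the other traces *guests*. A common supersequence arises by inserting symbols into the host until every guest fits. We arrange that a satisfying assignment saves exactly one insertion, and that the posterior spends the saved symbol near the start of the sequence.

**Step 1: The traces.** Set

$$W=d+1,\qquad K=12tW,\qquad D=d+t,\qquad P=(D+1)K.$$

For a vector $v$ of $D$ nonnegative integers, define its *body* and its *block* by

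$$\mathbf A(v)=1^K0^{v_1}1^K0^{v_2}\cdots0^{v_D}1^K,\qquad \mathbf B(v)=0^K\mathbf A(v)\,0^K.$$

Every body has $P$ ones. We use four kinds of vectors.

| Vector | Coordinates $1,\dots,d$ | Coordinates $d+1,\dots,d+t-1$ | Coordinate $d+t$ |
|---|---|---|---|
| Guest $v^j(a)$ | Indicator of $\mathcal S_j(a)$ | $W$ at $d+j$, otherwise $0$ | $tW$ |
| Free $f$ | All $1$ | All $W$ | $tW$ |
| Toll | All $1$ | All $0$ | $tW$ |
| Test $b$ | Indicator of $\mathcal S_t(b)$ | All $W$ | $W+1+\sigma-\lvert\mathcal S_t(b)\rvert$ |

Each of these vectors is coordinatewise at most $f$, and the coordinates of $f$ sum to less than $2tW$.

Let $\mathcal J\subseteq[t-1]$ be nonempty. We can make $\mathbf B(u)$ contain all the blocks $\mathbf B(v^j(a_j))$, $j\in\mathcal J$, by inserting

$$\sum_{c=1}^D\max\Big\{0,\ \max_{j\in\mathcal J}v^j(a_j)_c-u_c\Big\}\tag{2}$$

zeros. This cost is $0$ for the free vector and $W|\mathcal J|$ for the toll vector. For test vector $b$ it equals

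$$(t-1)W-1-\sigma+\Big|\mathcal S_t(b)\cup\bigcup_{j\in\mathcal J}\mathcal S_j(a_j)\Big|.\tag{3}$$

The value (3) is always at least $(t-2)W$. By Lemma 1 it is therefore at least $W|\mathcal J|$, with one exception. If $\mathcal J=[t-1]$ and $(a_1,\dots,a_{t-1},b)$ satisfies $\varphi$, it equals $W|\mathcal J|-1$.

Let $u^{N+b}$ be test vector $b$ for $b\in[N]$. Let $u^i$ be the toll vector for $i\in[N]\cup[2N+1:3N]$. Define the *cores*

$$c^t=\mathbf B(f)\,\mathbf B(u^1)\,\mathbf B(f)\,\mathbf B(u^2)\cdots\mathbf B(u^{3N})\,\mathbf B(f),$$

$$c^j=\mathbf B(v^j(1))\,\mathbf B(v^j(2))\cdots\mathbf B(v^j(4N+1))\qquad(j<t).$$

Each guest has $N$ more blocks than the host has free blocks. Put

$$\kappa=(t-1)WN,\qquad \ell=\kappa+|c^t|,\qquad M=\mu^3\ell,\qquad H=\mu M.$$

With $z=0^{2M}\,1\,0^M(01)^H$, the instance is

$$y^t=z\,c^t,\qquad y^j=1\,0^M(01)^H\,c^j\quad(j<t),\qquad n=|y^t|+\kappa.\tag{4}$$

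Both $n$ and the construction time are at most $N\,\mathrm{poly}(\mu)$.

**Step 2: The common supersequences.** Given an embedding of the host in $x$, call a position of $x$ *extra* if the embedding does not use it.

**Lemma 2.** *The following hold for (4).*

*(i) The cores have a common supersequence $c$ of length $|c^t|+\kappa-\chi$.*

*(ii) Every common supersequence of the traces has length at least $n-\chi$.*

*(iii) For every common supersequence of length $n$ and every embedding of the host in it, at most $\chi$ extra positions precede the image of the last symbol of $z$.*

The proof is in Appendix B. Since $zc$ contains every trace, the traces have positive probability and their surplus is exactly $\chi$.

**Step 3: The posterior.** Let $\mathcal I=[3M+3:3M+2H+1]$. This is the alternating part of $z$ without its first position, and $|\mathcal I|\ge(1-3/\mu)n$.

*Proof of Theorem 1.* If $\chi=0$, Lemma 2(iii) shows that $X$ begins with $z$ with posterior probability $1$.

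Suppose that $\chi=1$. Let $\mathcal E$ be the event that $X$ has a one among its first $2M$ symbols. Such a one is extra in every embedding of the host. By Lemma 2(iii), it is the only extra position before the end of $z$. So on $\mathcal E$ the alternating part moves right by exactly one position, and $X_i=1-z_i$ for all $i\in\mathcal I$.

We compare the weights $\prod_j\binom x{y^j}$ inside and outside $\mathcal E$. The sequence $1zc$ has length $n$ and lies in $\mathcal E$. A guest can use its first one and then any $M$ of the next $2M$ zeros. Its weight is thus at least $\binom{2M}M\ge2^M$.

If $x\notin\mathcal E$, each guest must be embedded in the last $n-2M$ positions, of which it omits at most $\ell$. Hence $\binom x{y^j}\le n^\ell$ for $j<t$. Also,

$$\sum_{x\in\{0,1\}^n}\binom x{y^t}=\binom n\kappa2^\kappa\le(2n)^\ell.$$

The total weight outside $\mathcal E$ is therefore at most $(2n)^{t\ell}$. This is at most $2^{M/2}$, because $t\log(2n)=O(\mu^2)$. By (1),

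$$\Pr\big(X_i=1-z_i\text{ for all }i\in\mathcal I\ \big|\ y\big)\ \ge\ 1-2^{-M/2}\ \ge\ 1-2^{-\sqrt n}.\tag{5}$$

Any $i\in\mathcal I$ now satisfies the promise in (a), and the answer reveals $\chi$.

For either value of $\chi$, the symbolwise MAP estimate has conditional error rate at most $3/\mu+2^{-\sqrt n}\le\varepsilon$. So the promise in (b) also holds. An estimate with conditional error rate at most $1/2-\varepsilon$ must agree with $z$ on more than half of $\mathcal I$ when $\chi=0$. By (5), it must agree on less than half when $\chi=1$. It too reveals $\chi$.

An $O(n^{t-\varepsilon})$-time algorithm for either problem would thus find $\chi$ in time $2^{(1-\varepsilon/t)\nu}\mathrm{poly}(\nu)$ for every $k$. This contradicts SETH. ∎

Lemma 2 also shows that the usual dynamic program for supersequences has the optimal exponent already over two letters.

**Corollary 1.** *Under SETH, for every fixed $t\ge2$ and $\varepsilon>0$, the length of a shortest common supersequence of $t$ binary sequences of length at most $n$ cannot be computed in time $O(n^{t-\varepsilon})$.*

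## IV. Symbolwise MAP with arbitrary priors

Apply Lemma 1 with $r=t+1$. The priors now play the part of the host and carry the last group of variables. A satisfying assignment will increase the posterior weight by a factor of only $2^{\mathrm{poly}(\mu)}$. We must therefore count embeddings much more accurately than in Section III.

**Step 1: The traces and the support of the prior.** Set

$$g=3d+2,\qquad E=\mu^2,\qquad L=\mu^6,\qquad \Lambda=2(L+1),\qquad \Pi=2L+4d+1,$$

$$V=N\Pi,\qquad U=(2\Pi+1)V,\qquad A=(\Lambda-1)U,\qquad M=\Lambda U-V.$$

For $\mathcal S\subseteq[d]$, define the *gadget*

$$\mathbf G(\mathcal S)=1\,0\,1^{v_1}\,0\,1^{v_2}\cdots0\,1^{v_d},$$

where $v_c=2$ for $c\in\mathcal S$ and $v_c=1$ otherwise. The traces are

$$y^j=0^A\,\mathbf G(\mathcal S_j(1))\,0^L\,\mathbf G(\mathcal S_j(2))\,0^L\cdots0^L\,\mathbf G(\mathcal S_j(2N+2))\,0^A.\tag{6}$$

We call the runs $0^L$ in a trace *separators*. The prior is supported on the sequences of the form

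$$0^M\,R_1\,0^L\,T_1\,0^L\,R_2\,0^L\cdots0^L\,T_{3N}\,0^L\,R_{3N+1}\,0^M.\tag{7}$$

The words $R_i$ and $T_i$ are *stations*, each of length at most $g$. The runs $0^L$ between them are *gaps*.

- $R_i=1^{\rho_i}(011)^d$, where $\rho_i\in\{1,2\}$ is chosen in Step 2.
- $T_{N+b}=\ast\,(0\ast\ast)^d$ for $b\in[N]$. Each $\ast$ is a random bit whose prior is chosen in Step 4. The first is the *gate*, and the others form $d$ *pairs*.
- Every other $T_i$ is $0^{3d+1}$.

All positions not marked $\ast$ have prior $0$ or $1$. The length $n$ of (7) satisfies $N\le n\le N\,\mathrm{poly}(\mu)$, so $\log n=O(\mu)$. Let $x^0$ be the sequence in which every random bit is $0$.

**Step 2: Equalizing the offsets.** If $M+\alpha$ zeros precede the image of the first one of a trace, its initial run has $\binom{M+\alpha}A$ embeddings. Define

$$\psi(\alpha)=\binom{M+\alpha}A\Lambda^{-\alpha},\qquad \psi_*=\psi(V).$$

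If $\psi$ were constant, shifting the gadgets would gain as much at one end of the trace as it loses at the other. We use the $\rho_i$ to compensate for its variation.

**Lemma 3.** *The function $\psi$ is nondecreasing on $[0:V]$ and attains its maximum at $V$. It satisfies $\psi((a+1)\Pi)\le2\psi(a\Pi)$ for $0\le a<N$. In time $N\,\mathrm{poly}(\mu)$ one can choose $\rho_1,\dots,\rho_N\in\{1,2\}$ so that*

$$\frac{\psi_*}3\ \le\ \psi(a\Pi)\prod_{i=a+1}^N\rho_i\ \le\ 3\psi_*\qquad(0\le a\le N).\tag{8}$$

The proof is in Appendix C. At the right end we set $\rho_{3N+2-i}=\rho_i$ for $i\in[N]$. All remaining $\rho_i$ equal $1$.

**Step 3: Counting embeddings.** Let $x$ have the form (7). Call a station $T_i$ *active* if it contains a one. Say that it *serves* trace $j$ if it contains some $\mathbf G(\mathcal S_j(a))$ as a subsequence. Let $\tau(x)$ be the number of active stations, and let $h_j(x)\le\tau(x)$ be the number that serve trace $j$. Put

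$$w(e)=\binom{L+e}{e}\Lambda^{-e},\qquad \theta=w(L+3d+1),\qquad \Gamma=\lceil2\log(1/\theta)\rceil.$$

We have $w(0)=1$ and $1/\Lambda\le w(e+1)/w(e)\le1/2$. It follows that $2L\le\Gamma\le\mathrm{poly}(\mu)$.

**Lemma 4.** *For each $j$ there is a number $C_j>0$ such that every $x$ of the form (7) satisfies*

$$\binom x{y^j}\le C_j\,2^{\Gamma h_j(x)+E(1+\tau(x))}.\tag{9}$$

*Moreover, $\binom{x^0}{y^j}\ge C_j2^{-E}$, and $\binom x{y^j}\ge C_j2^{\Gamma-E}$ whenever $\tau(x)=h_j(x)=1$.*

The proof is in Appendix D. The last bound holds whichever station is active and whichever gadget of the trace it contains. This uniformity is the purpose of Step 2.

**Step 4: The priors.** Set $q=6tE$ and $Q=4gq$. Then $Q(d+1)=O(\mu^5)$, so $Q(d+1)\le\Gamma$. A random bit of *cost* $\lambda$ is given the prior $1/(1+2^\lambda)$. The costs in $T_{N+b}$ are as follows.

- The first bit of each pair costs $q$.
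- The second bit of pair $c$ costs $q$ if $c\in\mathcal S_{t+1}(b)$, and $q+Q$ otherwise.
- The gate costs $q+t\Gamma+Q\big(|\mathcal S_{t+1}(b)|-\sigma-\tfrac12\big)$.

Every cost is an integer between $q$ and $\mathrm{poly}(\mu)$. For fixed $k$ and $t$, the priors therefore have $\mathrm{polylog}(n)$ bits. The traces have positive probability by Lemma 4.

*Proof of Theorem 2.* Let $\mathrm{cost}(x)$ be the total cost of the random bits that equal $1$ in $x$. By (1), the posterior is proportional to

$$\omega(x)=2^{-\mathrm{cost}(x)}\prod_{j=1}^t\frac1{C_j}\binom x{y^j}.$$

If $\chi=1$, write the satisfying assignment as $(a_1^*,\dots,a_t^*,b^*)$, and let $\mathcal F$ be the set of sequences (7) in which the gate of $T_{N+b^*}$ is $0$. If $\chi=0$, let $\mathcal F$ be the set of all sequences (7).

**Claim.** *For $x\in\mathcal F$, an active station that serves $h$ traces contributes at least $q+h\Gamma$ to $\mathrm{cost}(x)$.*

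This is immediate when $h=0$. Now suppose the station $T_{N+b}$ contains $\mathbf G(\mathcal S)$. The gadget has $d+1$ runs of ones, and two different runs cannot use the same pair. So the gate is $1$, and both bits of pair $c$ are $1$ for every $c\in\mathcal S$.

If $1\le h<t$, the gate alone costs at least $q+t\Gamma-Q(d+1)\ge q+h\Gamma$. If $h=t$, then for some $a_1,\dots,a_t$ the station costs at least

$$q+t\Gamma+Q\Big(\big|\mathcal S_1(a_1)\cup\dots\cup\mathcal S_t(a_t)\cup\mathcal S_{t+1}(b)\big|-\sigma-\tfrac12\Big).$$

Since its gate is $1$ and $x\in\mathcal F$, the assignment $(a_1,\dots,a_t,b)$ does not satisfy $\varphi$. Lemma 1 makes the last term positive, which proves the claim.

The claim and (9) give

$$\omega(x)\le2^{tE-5tE\tau(x)}\qquad(x\in\mathcal F).$$

At most $(N2^g)^u\le2^{Eu}$ sequences have $\tau(x)=u$. Together with Lemma 4, this yields

$$\sum_{x\in\mathcal F\setminus\{x^0\}}\omega(x)\le2^{1-3tE},\qquad 2^{-tE}\le\omega(x^0)\le2^{tE}.\tag{10}$$

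If $\chi=0$, it follows that every gate has posterior probability at most $2^{1-2tE}$ of being $1$.

If $\chi=1$, define $x^*$ by making only $T_{N+b^*}$ active. In this station set the gate and the first bit of every pair to $1$. Set the second bit of pair $c$ to $1$ exactly when $c\in\bigcup_{j\le t}\mathcal S_j(a_j^*)$. The station serves every trace, and Lemma 1 gives

$$\mathrm{cost}(x^*)\le gq+t\Gamma-Q/2=t\Gamma-gq.$$

By Lemma 4, $\omega(x^*)\ge2^{gq-tE}\ge2^{5tE}$. By (10), $\mathcal F$ has total weight at most $2^{tE+1}$. So the gate of $T_{N+b^*}$ equals $1$ with posterior probability at least $1-2^{1-4tE}$.

Thus the symbolwise MAP estimate reveals $\chi$, and so do the posteriors within $1/3$. An $O(n^{t+1-\varepsilon})$-time algorithm would find $\chi$ in time $2^{(1-\varepsilon/(t+1))\nu}\mathrm{poly}(\nu)$. SETH rules this out for some $k=k(t,\varepsilon)$, and this $k$ determines the constant $C$. ∎

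## V. Conclusions

Under SETH, approximating the symbolwise posteriors from $t$ worst-case binary traces has exponent exactly $t+1$ when the independent priors are arbitrary. With uniform priors and $t\ge2$, the exponent is exactly $t$ for surplus at most one, and lies between $t$ and $t+1$ in general. Below exponent $t$, a decoder cannot even guarantee a constant advantage over random guessing on inputs where symbolwise MAP is nearly perfect.

We have not determined the exponent for uniform priors with unrestricted surplus. It also remains open whether Theorem 2 holds for priors bounded away from $0$ and $1$.

## Appendix

### A. Proof of Proposition 1

For $u,v\in\prod_j[0:|y^j|]$ and a bit $a$, write $u\xrightarrow{a}v$ if $v-u\in\{0,1\}^t$ and $y^j_{v_j}=a$ whenever $v_j>u_j$. This is the edit graph of [1] with two loops added at each vertex.

A sequence $x\in\{0,1\}^n$ together with embeddings of all the traces corresponds to an $n$-step walk from the origin to $(|y^1|,\dots,|y^t|)$. Give step $i$ the weight $\Pr(X_i=a)$, where $a$ is its label. Let $F_i(v)$ be the total weight of the walks that reach $v$ in $i$ steps. Let $B_i(v)$ be the total weight of their possible completions. Then

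$$F_i(v)=\sum_a\Pr(X_i=a)\sum_{u:\,u\xrightarrow{a}v}F_{i-1}(u),$$

and $B_i$ satisfies the reversed recursion. By (1),

$$\Pr(X_i=a\mid y)\ \propto\ \Pr(X_i=a)\sum_{u\xrightarrow{a}v}F_{i-1}(u)B_i(v).$$

Let $\ell^-(v)$ be the distance from the origin to $v$, and $\ell^+(v)$ the distance from $v$ to the destination. All these distances can be computed in $O(n^t)$ time. A complete walk can visit $v$ at time $i$ only if $\ell^-(v)\le i\le n-\ell^+(v)$. Since $\ell^-(v)+\ell^+(v)\ge n-s$, at most $s+1$ times are possible for each vertex. Keeping only these states preserves every complete walk and gives the operation count.

Once $p_i$ and $1-p_i$ are known, the computation uses only nonnegative numbers and no subtractions. In floating point, the relative error is therefore at most $\mathrm{poly}(n)$ times the unit roundoff. Mantissas and exponents of $O(\log n)$ bits suffice. ∎

### B. Proof of Lemma 2

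**Construction.** Each guest places $3N+1$ of its blocks in the free blocks of the host. It can place the remaining $N$ in the first $N$ toll blocks. By (2), doing so for all guests costs $\kappa$ insertions.

Suppose that $(a_1,\dots,a_{t-1},b)$ satisfies $\varphi$. Choose $h_j\in[0:N-1]$ with $N+b+h_j+1\equiv a_j\pmod N$. Besides the free blocks, let guest $j$ use $h_j$ of the first $N$ toll blocks, test block $b$, and $N-1-h_j$ of the last $N$ toll blocks.

There are $N+b$ free blocks before test block $b$. So guest $j$ places $\mathbf B(v^j(a_j))$ in that test block. By (3), the total cost is

$$(t-1)(N-1)W+(t-1)W-1=\kappa-1.$$

This proves (i).

**Regions.** Let $x$ be any common supersequence, and fix embeddings of all the traces. For each free block of the host, cut $x$ just after the image of the $(P/2)$-th one of that block. The $3N+1$ cuts produce an initial region, a final region and $3N$ middle regions. Each middle region contains one toll or test block.

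A cut splits at most one block of each guest. Hence each guest has at least $N$ blocks that lie wholly within regions.

Consider one region. Suppose it has $e$ extra positions and wholly contains $q_j$ blocks of guest $j$, and put $q=\sum_jq_j$. Counting ones gives

$$q_jP\le2P+e\quad\text{in a middle region},\qquad q_jP\le P/2+e\quad\text{in an end region}.\tag{11}$$

For the initial region, this uses the fact that the host and the guest both have $H+1$ ones before their cores. There are three cases.

*Case 1: $e\ge K/3=4tW$.* By (11),

$$Wq\le tW(2+e/P)\le e/2+e/12\le e-2.$$

*Case 2: $e<K/3$ in an end region.* By (11), $q=0$.

*Case 3: $e<K/3$ in a middle region.* The part of the host in this region consists of a suffix of $\mathbf A(f)$, then $0^{2K}\mathbf A(u)0^{2K}$, then a prefix of $\mathbf A(f)$. Apart from the images of the two runs $0^{2K}$, the region has fewer than $6tW+K/3<K$ zeros.

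Let $\mathbf B(v)$ be a guest block inside the region. Each of its two outer runs $0^K$ must share a position with one of the host runs $0^{2K}$. They cannot both meet the same host run, since all $P$ ones of $\mathbf A(v)$ would then be extra. So the first meets the first host run and the second meets the second. In particular, $q_j\le1$ for every $j$. Also, each one of $\mathbf A(v)$ uses either an extra position or a one of $\mathbf A(u)$.

For a position $i$ of $x$, let $\lambda(i)$ count the ones of $\mathbf A(u)$ whose images precede $i$. A zero from coordinate $c$ of $\mathbf A(v)$ has $cK$ ones of $\mathbf A(v)$ before it and $P-cK$ after it. Its image $i$ therefore satisfies

$$|\lambda(i)-cK|\le e<K/3.$$

The sets $\{i:|\lambda(i)-cK|<K/3\}$, for $c\in[D]$, are disjoint and lie in the region. The host has exactly $u_c$ zeros in the $c$-th set. That set must then contain at least $v_c-u_c$ extra positions.

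Thus, if $q\ge1$, the number $e$ is at least the cost (2) of the guest blocks in the region. By the discussion after (3), $e\ge Wq$. The only possible exception is the region of the test block named by the satisfying assignment, where $e\ge Wq-1$.

**Summation.** Let $e_0$ and $q_0$ be the values for the initial region. Summing over all regions gives

$$|x|-|y^t|\ \ge\ (e_0-Wq_0)+\kappa-\chi.$$

By Cases 1 and 2, the quantity $e_0-Wq_0$ either is at least $2$ or equals $e_0$. It is thus nonnegative, which proves (ii). If $|x|=n$, it is at most $\chi\le1$, so $e_0\le\chi$. The initial region contains the image of $z$, and (iii) follows. ∎

### C. Proof of Lemma 3

We have

$$\frac{\psi(\alpha+1)}{\psi(\alpha)}=\frac1\Lambda\left(1+\frac{(\Lambda-1)U}{U-V+\alpha+1}\right).$$

This ratio is at most $1$ for $\alpha\ge V$. For $0\le\alpha<V$, it lies between $1$ and $U/(U-V)=1+1/(2\Pi)$. Since $(1+1/(2\Pi))^\Pi<2$, the claims about $\psi$ follow.

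Let $\xi_a=\psi(a\Pi)\psi_*^{-1}\prod_{i=a+1}^N\rho_i$, so that $\xi_N=1$. We choose $\rho_N,\rho_{N-1},\dots,\rho_1$ in turn. Taking $\rho_a=1$ gives $\xi_{a-1}/\xi_a\in[1/2,1]$, while taking $\rho_a=2$ gives a ratio in $[1,2]$.

Estimate $\xi_a$ within a factor $3/2$, and take $\rho_a=1$ exactly when the estimate is at least $1$. By induction, every $\xi_a$ lies in $[1/3,3]$. The estimates are obtained by multiplying the $V$ displayed ratios in floating point with $O(\log V)$ bits. ∎

### D. Proof of Lemma 4

Fix $j$. The *interior* of $y^j$ is the part from its first one to its last. Let $z_0$ be the number of zeros in the interior, and let $2M+Z(x)$ be the number of zeros in $x$.

Consider an embedding of the interior in $x$. Suppose $M+\alpha$ zeros of $x$ precede it, $M+\beta$ follow it, and $e$ zeros within its span are *skipped*, meaning unused. Then $\alpha+\beta+e+z_0=Z(x)$. Counting the embeddings of the two outer runs gives

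$$\binom x{y^j}=\Lambda^{Z(x)-z_0}\sum\psi(\alpha)\,\psi(\beta)\,\Lambda^{-e},\tag{12}$$

where the sum is over the embeddings of the interior. Define

$$C_j=\psi_*^2\,\Lambda^{Z(x^0)-z_0}\,\theta^{2N+1}\prod_{i=1}^{2N+2}2^{d-|\mathcal S_j(i)|}.$$

Once the gadgets are embedded, a separator with $L+e$ zeros available contributes the factor $w(e)$ to (12). The bounds on $w(e+1)/w(e)$, together with $\binom{2L}L\ge2^L$, give

$$w(e)\le1,\qquad w(e)\le\Lambda^g\theta\ \ (e\ge L),\qquad w(e)\le2^{-L}\theta\ \ (e\ge3L),\qquad \theta\ge2^L\Lambda^{-L-g}.\tag{13}$$

**Routes.** The *route* of an embedding lists, for each gadget, the stations that contain its first and last ones. A station has fewer than $L$ zeros, so each gadget starts at a station strictly after the one where the previous gadget ends.

Fix a route. The weight of a gadget is the sum, over its embeddings consistent with the route, of $\Lambda^{-e}$, where $e$ counts the zeros skipped inside it. There are three types of gadget.

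- A *resting* gadget $\mathbf G(\mathcal S)$ lies within one station $R_i$. The two words have the same number of runs, so runs map to runs and no zero is skipped. The weight is exactly $\rho_i2^{d-|\mathcal S|}$.
- A *tested* gadget lies within one station $T_i$. Its weight is at most $2^g$. A route has at most $h_j(x)$ tested gadgets.
- A *split* gadget spans $\Delta\ge1$ gaps. It has at most $n^g$ embeddings, and each skips at least $\Delta L-g$ zeros. Its weight is at most $n^g\Lambda^{g-\Delta L}$.

**Separators.** We use (13) to bound the factor of each separator divided by $\theta$.

- Between gadgets resting in $R_i$ and $R_{i+1}$, the ratio is exactly $1$ if $T_i$ is inactive, and at most $\Lambda^g$ otherwise. Together these separators contribute at most $\Lambda^{g\tau(x)}$.
- Between resting gadgets that are farther apart, the ratio is at most $2^{-L}\le n^{-6}$. We call such a separator a *jump*.
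- Every other separator adjoins a non-resting gadget. If at least two gaps lie between its neighboring gadgets, the ratio is at most $\Lambda^g$, and we charge it to a non-resting neighbor. If only one gap lies between them, the ratio is at most $1/\theta$. In that case the adjoining end of one neighbor lies in a $T$-station, and we charge that neighbor.

A non-resting gadget with $f$ of its two ends in $T$-stations is thus charged at most $\Lambda^{2g}\theta^{-f}$. Including its charge, a tested gadget contributes at most $2^g\Lambda^{2g}\theta^{-2}$. A split gadget has $f\le\Delta$, because distinct $T$-stations are at least two gaps apart. Including its charge, it contributes at most

$$n^g\Lambda^{3g}\big(\Lambda^{-L}/\theta\big)^\Delta\ \le\ n^g\Lambda^{3g}\big(2^{-L}\Lambda^g\big)^\Delta\ \le\ n^{-6}.$$

**The two ends.** Suppose the first one of the trace maps into $R_{a+1}$ with $a<N$. Then $a\Pi\le\alpha\le(a+1)\Pi$. By Lemma 3, the product of $\psi(\alpha)$ and the factors $\rho_i$, $i\le N$, of the resting gadgets is at most $6\psi_*$.

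If the first one maps to a later station, no such $\rho_i$ occurs and $\psi(\alpha)\le\psi_*$. The same bounds hold at the right end.

**Summing over routes.** Call jumps and non-resting gadgets *exceptions*. A route is determined by its first station and one record per exception. The record gives the type and index of the exception, the starting station of the next gadget if there is one, and, for a non-resting gadget, its two end stations. Hence at most $n^{1+5u}$ routes have $u$ exceptions.

Every exception contributes at most $n^{-6}$, apart from an additional factor $n^62^g\Lambda^{2g}\theta^{-2}$ for each tested gadget. Since $Z(x)\le Z(x^0)$, equation (12) yields

$$\frac1{C_j}\binom x{y^j}\ \le\ 36\,\Lambda^{g\tau(x)}\big(n^62^g\Lambda^{2g}\theta^{-2}\big)^{h_j(x)}\sum_{u\ge0}n^{1-u}.$$

The sum is at most $2n$. We also have $\theta^{-2}\le2^\Gamma$ and $h_j(x)\le\tau(x)$. Finally, $\log(72n^62^g\Lambda^{3g})=O(\mu\log\mu)$, which is at most $E$. This proves (9).

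**Lower bounds.** In $x^0$, let the gadgets rest in $R_1,\dots,R_{2N+2}$. Then $\alpha=0$, $\beta=(N-1)\Pi$, and every separator contributes $\theta$. By (8) and (12),

$$\binom{x^0}{y^j}\ge C_j/9\ge C_j2^{-E}.$$

Now suppose that $T_{N+b}$ is the only active station of $x$ and that it contains $\mathbf G(\mathcal S_j(a'))$. Choose $a\in[0:N-1]$ with $N+b-a+1\equiv a'\pmod N$. Place gadget number $N+b-a+1$ in $T_{N+b}$, and let the others rest in $R_{a+1},\dots,R_{a+2N+1}$.

Here $\alpha=a\Pi$ and $\beta=(N-a)\Pi$, so (8) applies at both ends. The tested gadget and its two separators together skip at most $g$ zeros. Each of the other $2N-1$ separators contributes $\theta$. Also, $Z(x)\ge Z(x^0)-g$. Therefore

$$\binom x{y^j}\ \ge\ \frac{C_j}{9}\,2^{-d}\Lambda^{-2g}\theta^{-2}\ \ge\ C_j2^{\Gamma-E}.\qquad∎$$
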